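\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\negl}{\mathrm{negl}}

\begin{document}
\title{A Law of Robustness without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The law of robustness of Bubeck and Sellke says that a model with $p$ parameters which fits $n$ noisy labels in dimension $d$ has Lipschitz constant at least about $\sqrt{nd/p}$. Without noise such a bound cannot in general hold for all models, since a small smooth model may be exactly right. Bubeck and Sellke suggested that it might still hold for the models that learning algorithms produce. We prove this for all polynomial-time algorithms. Assuming that sparse parities with noise are hard, we construct a task whose labels are computed exactly by a ReLU network with $O(d)$ weights and nearly constant Lipschitz constant, and on which every efficient learner obeys the $\sqrt{nd/p}$ tradeoff, for every polynomial $n$. The bound is tight, and a variant holds for test error. If the teacher may have Lipschitz constant $d^{0.01}$ and size $d^{1.01}$, then one-way functions suffice, and they are also necessary. The main step is an unconditional, constructive form of the original law for Gaussian data: a polynomial-time black-box attack finds the adversarial examples that the law predicts, at the optimal radius.
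\end{abstract}

\section{Introduction}

Robust neural networks are much larger than their non-robust counterparts \cite{MMSTV}. The law of robustness, conjectured in \cite{BLN} and proved in a general form in \cite{BS}, offers a reason. On isoperimetric data, any model with $p$ parameters that fits $n$ samples below the noise level has Lipschitz constant $\widetilde\Omega(\sqrt{nd/p})$. Smooth interpolation therefore needs $nd$ parameters.

This explanation applies only to models that fit noise. On clean data the noise level is zero and the law is empty. The limitation is built into the form of the statement, which concerns every function in the model class. If the labels come from a small smooth network, then that network interpolates any number of samples, and no lower bound on representation is possible. In \cite[Section 1.1]{BS} the authors express the belief that a law might hold without noise all the same, as a statement about learning algorithms.

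We prove such a law. It has the same tradeoff curve as the original, and it covers every polynomial-time training procedure and every efficiently computable architecture.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:inf}
Assume that sparse parities with noise cannot be detected in polynomial time, and let $L(d)\to\infty$ arbitrarily slowly. There is a randomly chosen distribution $P$ on $\R^d\times\{\pm1\}$, with balanced labels and inputs of norm about $1$, such that:
\begin{enumerate}
\item There is no label noise: $y=f^*(x)$, where $f^*$ is a ReLU network with $O(d)$ weights and $\Lip(f^*)\le L(d)$.
\item Non-robust learning is trivial: with overwhelming probability $y$ is the sign of the first coordinate of $x$.
\item Let a polynomial-time algorithm receive $n=\mathrm{poly}(d)$ samples from $P$ and return an efficiently computable model $f$ with $p\ge n$ parameters of $O(\log d)$ bits each. Then with high probability
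\[
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le 1-\epsilon
\quad\Rightarrow\quad
\Lip(f)\ge\widetilde\Omega\left(\epsilon\sqrt{\frac{nd}{p}}\right).
\]
\end{enumerate}
\end{theorem}

The task does not depend on $n$, on $p$ or on the learner. With $n=d^{10}$ samples, for example, an efficient learner needs about $d^{11}$ parameters to match the smoothness of a teacher that has $O(d)$.

\begin{remark}
Efficient learners do achieve this curve, up to an absolute constant when size is counted in bits (Proposition~\ref{prop:upper}). Some hardness assumption is unavoidable, because an unbounded learner could search for the teacher. We determine the weakest one: for teachers with Lipschitz constant $d^{0.01}$, a noiseless law holds on some efficiently samplable task if and only if one-way functions exist (Theorem~\ref{thm:main} and Appendix~\ref{sec:owf}).
\end{remark}

\begin{remark}
The covariates in Theorem~\ref{thm:inf} are far from isoperimetric, since $f^*$ is smooth and does not concentrate. They only look Gaussian to efficient algorithms. This alone does not transfer the law, because the Lipschitz constant of a network is hard to compute, so a learner that violated the law might go undetected. Most of our work goes into showing, without any hardness assumption, that the law has witnesses which can be found efficiently (Theorem~\ref{thm:attack}).
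\end{remark}

\subsection{Speculative implication for real data}

Our tasks are constructed, and we do not claim that natural images hide parities. Many noiseless tasks, such as separating two distant Gaussians, obey no law at all. The results do bear on how experiments should be read. In \cite{MMSTV}, standard accuracy is reached at small sizes while robust accuracy appears only at larger ones. Section~\ref{sec:gen} reproduces this pattern on a task that has a very small, perfectly robust classifier. So the pattern is not evidence that small robust models do not exist.

In the other direction, the existence of a small robust model gives no assurance that a large one can be compressed. Training followed by pruning or distillation is a single polynomial-time algorithm, and the law applies to its output. In one of our tasks it applies even if the learner can query the small teacher itself.

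\subsection{Related work}

The law has been extended to other covariate distributions \cite{WHZ,Pet}, to unbounded weights in two layers \cite{Shm}, and to discontinuous classifiers \cite{vB}. These bounds hold uniformly over a model class, so they cannot reach the setting of Theorem~\ref{thm:inf}. Bounds for particular trained models, with noisy labels, appear in \cite{BKM}.

Tasks whose robust classifiers cannot be learned efficiently were constructed in \cite{BLPR,DNV}. We take from these papers the idea of combining pseudorandom data with an easy non-robust feature, and from \cite{DNV} the link with one-way functions. They rule out robust generalization at every size, and do not address how large a smooth interpolant must be.

The closest result is that of Garg, Jha, Mahloujifar, Mahmoody and Wang \cite{GJMMW}, who were also motivated by \cite{BS}. Using one-way functions, they build tasks on bit strings where efficient learners need more parameters than unbounded ones, and efficient robust learners need more still. There the required size is a quantity designed into the task. Here a single task with Gaussian-looking inputs gives the whole Euclidean tradeoff, with a required size that keeps growing in proportion to $nd$. The same paper gives tasks where robustness against efficient attackers needs fewer parameters than true robustness. Theorem~\ref{thm:attack} shows that Gaussian data allow no such saving, if the attacker is given the training points that it should perturb.

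Algorithmic concentration of measure was developed in \cite{MM,EMM}, and a dimension-free Euclidean version for Gaussians was obtained in \cite{BEMN}. The method of changing coordinates one at a time, guided by estimated conditional probabilities, comes from that line of work. To our knowledge, its guarantees hold on average, or with failure probability $\delta$ in time polynomial in $1/\delta$. Training points are exponentially atypical for the trained model, so we need time polynomial in $\log(1/\delta)$. This is what Proposition~\ref{prop:iso} supplies. Our teachers are built from simple pseudorandom codes in the sense of Christ and Gunn \cite{CG}, who also use hidden sparse parity checks.

\subsection{Pseudorandomness}

The asymptotic parameter is $d$. The integers $n,b,t,k$ below are efficiently computable, polynomially bounded functions of $d$. We write $\gamma=\mathcal N(0,I_d/d)$, and $\negl$ for any quantity that is $d^{-\omega(1)}$. An algorithm is \emph{efficient} if it is randomized and halts in time $\mathrm{poly}(d)$. Algorithms read real numbers digit by digit. They may draw Gaussian variables, since polynomially many digits of a Gaussian can be generated from fair coins with negligible error in total variation.

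Two random objects are \emph{indistinguishable} if every efficient test accepts them with probabilities that differ by $\negl$. Applying the same efficient procedure to both preserves this relation.

\begin{definition}
An \emph{efficient class of size $b$} is a family of functions $f_w:\R^d\to[-1,1]$, $w\in\{0,1\}^b$, together with a deterministic polynomial-time evaluator which, given $w$ and a rational point $x$, returns $f_w(x)$ to within $1/d$.
\end{definition}

Standard networks of polynomial size and any depth, with $p$ parameters of $O(\log d)$ bits each, form such a class with $b=O(p\log d)$. The restriction on the range is harmless, as clipping increases neither the error nor the Lipschitz constant.

\begin{definition}
Let $D_\kappa$ be a distribution on $\{\pm1\}^N\times\{\pm1\}$ that depends on a random key $\kappa$. It is \emph{pseudorandom} if any polynomial number of independent samples, drawn with one hidden key, is indistinguishable from the same number of uniform samples.
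\end{definition}

We use either of two standard assumptions.
\begin{itemize}
\item \emph{Sparse parity with noise, with sparsity $t$.} Let $N=\lceil d/2\rceil$ and let the key be a uniformly random $t$-subset $S\subseteq[N]$. A sample is $(s,\zeta\prod_{j\in S}s_j)$, where $s$ is uniform and the independent sign $\zeta$ equals $-1$ with probability $1/10$. The assumption is that this distribution is pseudorandom. For slowly growing $t$ the known algorithms take time $d^{\Omega(t)}$ (see \cite{Val}), and the assumption is believed however slowly $t\to\infty$.
\item \emph{One-way functions exist.} By \cite{HILL,GGM} there are then pseudorandom functions $F_\kappa:\{\pm1\}^\ell\to\{\pm1\}^\ell$. These are computable in time $\mathrm{poly}(\ell)$, and no polynomial-time oracle algorithm tells them from a uniformly random function with non-negligible advantage.
\end{itemize}

\section{A constructive approach to the law of robustness}

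The proof in \cite{BS} can be read as follows. Fix a function $f$ with median $m$. By isoperimetry, a Gaussian point lies within $O(\sqrt{K/d})$ of both $\{f\le m\}$ and $\{f\ge m\}$, except with probability $e^{-K}$. For $n$ independent points these probabilities multiply, so $K\approx b/n$ survives a union bound over $2^b$ functions.

We run the same union bound on the event that an \emph{algorithm} fails to find the nearby points. This requires an algorithm whose failure probability is as small as the one in the isoperimetric inequality, and whose running time stays polynomial. The outcome is the following theorem. Throughout this section,
\[
\rho=\sqrt{\frac{b+n}{nd}}.
\]

\begin{theorem}\label{thm:attack}
There is a randomized algorithm which takes $b$, points $x_1,\dots,x_n\in\R^d$ and oracle access to $f:\R^d\to\R$, uses $\mathrm{poly}(n,d,b)$ queries and arithmetic operations, and returns a number $m$ and points $x_i^-,x_i^+$ with the following guarantee. Let $\mathcal F$ be any set of at most $2^b$ Borel functions, and let the $x_i$ be i.i.d.\ with law $\gamma$. With probability at least $1-2e^{-n}$ over the points and the algorithm's coins, simultaneously for all $f\in\mathcal F$,
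\begin{equation}\label{eq:witness}
f(x_i^-)\le m\le f(x_i^+)\ \text{ for all }i,
\qquad
\frac1n\sum_{i=1}^n\max_{\pm}\|x_i^\pm-x_i\|^2\le(176\rho)^2 .
\end{equation}
\end{theorem}

If $f$ is a classifier with values $\pm1$, then \eqref{eq:witness} gives an adversarial example for every training point in one of the two predicted classes. The attack sees only predicted labels. We first treat one point and one set.

\begin{proposition}\label{prop:iso}
There is a randomized algorithm which takes $x\in\R^d$, an integer $K\ge1$ and a membership oracle for a Borel set $S$, uses $\mathrm{poly}(d,K)$ queries and arithmetic operations, and returns a point $x'$. If $\gamma(S)\ge1/3$ and $x\sim\gamma$, then
\[
\Prob\left(x'\in S\ \text{ and }\ \|x'-x\|\le53\sqrt{K/d}\right)\ge1-7e^{-K}.
\]
\end{proposition}

The algorithm writes $x$ as a signed sum of many short Gaussian vectors and then changes a few signs. Until the end of its proof we rescale space by $\sqrt d$, so that $x$ is a standard Gaussian and $S$ has standard Gaussian measure at least $1/3$. Set
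\[
T=10^5(d+K)^4,\qquad \nu=2d+K .
\]

\begin{lemma}\label{lem:V}
Let $V$ be a $d\times T$ matrix with i.i.d.\ $\mathcal N(0,1/T)$ entries. With probability at least $1-4e^{-K}$:
\begin{enumerate}
\item $\|V\|_{op}\le2$;
\item every column of $V$ has norm at most $1/(2\nu)$;
\item the set $A=\{\omega\in\{\pm1\}^T:V\omega\in S\}$ has density $a\ge1/10$ in the cube.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sqrt T\|V\|_{op}\le\sqrt T+\sqrt d+r$ except with probability $e^{-r^2/2}$ \cite[Theorem II.13]{DS}. Taking $r=\sqrt{2K}$ shows that the first item fails with probability at most $e^{-K}$. Next, $\sqrt T/(2\nu)\ge79(d+K)$, and a standard Gaussian vector has norm above $\sqrt d+r$ with probability at most $e^{-r^2/2}$. So the second item fails with probability at most $Te^{-3000(d+K)^2}\le e^{-K}$.

For the third item let $q=11K$, and draw $\omega^1,\dots,\omega^q$ uniformly from the cube, independently of each other and of $V$. Then
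\begin{equation}\label{eq:moment}
(9/10)^q\,\Prob(a<1/10)\le\E(1-a)^q=\Prob(V\omega^1,\dots,V\omega^q\notin S).
\end{equation}
Write the Gram matrix $(\langle\omega^i,\omega^j\rangle/T)_{i,j}$ as $I+H$, where $H$ has zero diagonal. Hoeffding's inequality, applied to each entry, gives
\[
\Prob\left(\|H\|_F^2>\tfrac1{2d}\right)\le q^2e^{-T/(4dq^2)}\le e^{-2q},
\]
because $T\ge16dq^3$. Condition on $\omega^1,\dots,\omega^q$ with $\|H\|_F^2\le1/(2d)$. The vector $(V\omega^i)_{i\le q}$ is then a centered Gaussian with covariance $(I+H)\otimes I_d$. Its density with respect to the standard Gaussian measure on $\R^{qd}$ has second moment
\[
\det(I-H^2)^{-d/2}\le(1-\|H\|_F^2)^{-d/2}\le\sqrt2 .
\]
By Cauchy--Schwarz, all $q$ points miss $S$ with conditional probability at most $2^{1/4}(2/3)^{q/2}$. Hence the right side of \eqref{eq:moment} is at most $2(2/3)^{q/2}$. Since $(\frac{10}9\sqrt{2/3})^{11}<e^{-1}$, we get $\Prob(a<1/10)\le2e^{-K}$.
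\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
\emph{Lifting to the cube.} Draw a uniform $\beta\in\{\pm1\}^T$ and a $d\times T$ matrix $G$ with i.i.d.\ $\mathcal N(0,1/T)$ entries. Set
\[
V=G\left(I-\tfrac1T\beta\beta^\top\right)+\tfrac1T\,x\beta^\top ,
\]
so that $V\beta=x$. Given $\beta$, the vector $G\beta$ is a standard Gaussian independent of $G(I-\beta\beta^\top/T)$. Replacing it by $x$ does not change the law. Thus $V$ has the law of $G$ and is independent of $\beta$. From now on we condition on a matrix $V$ with the three properties in Lemma~\ref{lem:V}. The signs $\beta_j$ remain independent and uniform.

\emph{The algorithm.} We construct $\beta'_1,\dots,\beta'_T$ in order, and return $x'=V\beta'$. At step $j$ let
\[
\Delta_j=\tfrac12\,\E_U\left[\mathbf 1_A(\beta'_{<j},+1,U)-\mathbf 1_A(\beta'_{<j},-1,U)\right],
\]
where $U$ is uniform on $\{\pm1\}^{T-j}$. Let $\widehat\Delta_j$ be the corresponding average over $\lceil200T^2(K+\log 2T)\rceil$ fresh samples of $U$, and put
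\[
\theta_j=\tanh(\lambda\widehat\Delta_j),\qquad\lambda=20K .
\]
With probability $|\theta_j|$ set $\beta'_j=\sign(\theta_j)$, and otherwise set $\beta'_j=\beta_j$.

By the \emph{past} at step $j$ we mean everything used in the earlier steps, together with $\widehat\Delta_j$. The sign $\beta_j$ is independent of the past, so for $z=\pm1$,
\begin{equation}\label{eq:tilt}
\Prob(\beta'_j=z\mid\text{past})=\frac{1+z\theta_j}2=\frac{e^{\lambda\widehat\Delta_jz}}{2\cosh(\lambda\widehat\Delta_j)} .
\end{equation}

\emph{The output lies in $S$.} Fixing coordinate $j$ changes the conditional density of $A$ by $\Delta_j\beta'_j$. Therefore $\sum_j\Delta_j\beta'_j=\mathbf 1_A(\beta')-a$. By Hoeffding's inequality, all the errors $|\widehat\Delta_j-\Delta_j|$ are at most $1/(20T)$, except with probability $e^{-K}$. In that case $Z=\sum_j\widehat\Delta_j\beta'_j$ satisfies
\begin{equation}\label{eq:Z}
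|Z-(\mathbf 1_A(\beta')-a)|\le1/20 .
\end{equation}
By \eqref{eq:tilt}, each factor of $\prod_je^{-\lambda\widehat\Delta_j\beta'_j}\cosh(\lambda\widehat\Delta_j)$ has conditional mean one. Markov's inequality shows that, except with probability $e^{-K}$,
\begin{equation}\label{eq:energy}
\sum_{j=1}^T\log\cosh(\lambda\widehat\Delta_j)<\lambda Z+K .
\end{equation}
Assume \eqref{eq:Z} and \eqref{eq:energy}. The left side of \eqref{eq:energy} is nonnegative, so $Z>-1/20$. As $a\ge1/10$, \eqref{eq:Z} forces $\beta'\in A$, that is, $x'\in S$. Moreover $Z\le19/20$, and $\log\cosh u=-\frac12\log(1-\tanh^2u)\ge\frac12\tanh^2u$. So \eqref{eq:energy} also gives
\begin{equation}\label{eq:theta}
\|\theta\|^2\le40K .
\end{equation}

\emph{The output is close to $x$.} Fix a unit vector $u\in\R^d$ and let $c=V^\top u$. Then $\|c\|\le2$ and $2\nu|c_j|\le1$ for all $j$. Given the past, $\beta'_j-\beta_j$ equals $2\,\sign(\theta_j)$ with probability $|\theta_j|/2$ and is zero otherwise. Since $e^z-1\le2z$ on $[0,1]$,
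\[
\E\left[e^{\nu c_j(\beta'_j-\beta_j)}\,\middle|\,\text{past}\right]\le1+\frac{|\theta_j|}2\left(e^{2\nu|c_j|}-1\right)\le e^{2\nu|c_j\theta_j|}.
\]
Applying Markov's inequality to the resulting supermartingale, we find that except with probability $e^{-\nu}$,
\[
\langle u,x'-x\rangle=\sum_jc_j(\beta'_j-\beta_j)\le2\sum_j|c_j\theta_j|+1\le4\|\theta\|+1 .
\]
Take a union bound over a $\frac12$-net of the unit sphere with at most $5^d$ points. Since $5^de^{-\nu}\le e^{-K}$, we have $\|x'-x\|\le8\|\theta\|+2$ except with probability $e^{-K}$. By \eqref{eq:theta} this is at most $53\sqrt K$. Together with Lemma~\ref{lem:V}, the failure probabilities sum to at most $7e^{-K}$.
\end{proof}

Note that the algorithm never estimates an exponentially small probability. It only needs additive accuracy $1/(20T)$, and the exponential tail comes from the strength $\lambda$ of the tilt.

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
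Let $m$ be an empirical median of $f$ on $18(b+n+1)$ fresh samples from $\gamma$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} says that the empirical distribution function of $N$ samples is uniformly within $r$ of the true one, except with probability $2e^{-2Nr^2}$. Take $r=1/6$ and a union bound over $\mathcal F$. With probability at least $1-e^{-n}$, for every $f\in\mathcal F$ both
\[
S^-=\{f\le m\},\qquad S^+=\{f\ge m\}
\]
have measure at least $1/3$. Condition on fresh samples for which this holds.

Let $K^*=2b+11n$. For each $i$, each sign and each $K\le K^*$, run Proposition~\ref{prop:iso} on $(x_i,K,S^\pm)$ with independent coins. Among the outputs that lie in $S^\pm$, let $x_i^\pm$ be the one closest to $x_i$, and let it be arbitrary if there is none.

Fix $f$. Let $K_i$ be the larger, over the two signs, of the first level $K$ at which the event of Proposition~\ref{prop:iso} occurs. If it never occurs for one of the signs, put $K_i=K^*+1$. The $K_i$ are independent, and $\Prob(K_i>K)\le14e^{-K}$ for every integer $K\ge0$. Therefore
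\[
\E e^{K_i/2}\le14e\sum_{K\ge1}e^{-K/2}\le e^{4.5},
\qquad
\Prob\Big(\sum_iK_i>K^*\Big)\le e^{4.5n-K^*/2}=e^{-b-n}.
\]
So with probability at least $1-e^{-n}$ we have $\sum_iK_i\le K^*$ for all $f\in\mathcal F$. Then every $K_i$ is at most $K^*$, so $x_i^\pm\in S^\pm$. The average in \eqref{eq:witness} is at most $53^2K^*/(nd)\le(176\rho)^2$.
\end{proof}

Because \eqref{eq:witness} can be checked, the law passes to all data that look Gaussian. For labels $y_1,\dots,y_n\in[-1,1]$, let
\[
\hat\sigma^2=\min_{m\in\R}\frac1n\sum_{i=1}^n(y_i-m)^2
\]
be the error of the best constant. It takes the place of the noise level, and is close to $1$ for any balanced $\pm1$ labels, noisy or not.

\begin{theorem}\label{thm:transfer}
Let $(f_w)$ be an efficient class of size $b$. Suppose that the random tuple $(x_1,\dots,x_n,w)$ is indistinguishable from a tuple $(x_1^\circ,\dots,x_n^\circ,w^\circ)$ in which the $x_i^\circ$ are i.i.d.\ with law $\gamma$, and $w^\circ\in\{0,1\}^b$ depends on them arbitrarily. Then with probability at least $1-2e^{-n}-\negl$, for all labels $y_i\in[-1,1]$ and all $\epsilon\ge4/d$,
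\begin{equation}\label{eq:law}
\frac1n\sum_{i=1}^n(f_w(x_i)-y_i)^2\le\hat\sigma^2-\epsilon
\quad\Rightarrow\quad
\Lip(f_w)\ge\frac{\epsilon}{800}\sqrt{\frac{nd}{b+n}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $[x]$ be $x$ rounded down to the grid $2^{-d}\mathbb Z^d$, so that $\|[x]-x\|\le d^{-1/2}\le\rho$. Let $\tilde f_w(x)$ be the output of the evaluator at $[x]$. The functions $\tilde f_w$ form a class of at most $2^b$ Borel functions.

Consider the following test. Run the algorithm of Theorem~\ref{thm:attack} on $\tilde f_w$, rounding all points before selecting the closest output. This gives $m$ and grid points $z_i^\pm$. Accept if
\begin{equation}\label{eq:test}
\tilde f_w(z_i^-)\le m\le\tilde f_w(z_i^+)\ \text{ for all }i,
\qquad
\frac1n\sum_i\max_\pm\|z_i^\pm-[x_i]\|^2\le(190\rho)^2 .
\end{equation}
Rounding changes each distance by at most $2\rho$. So in exact arithmetic the test accepts the Gaussian tuple with probability at least $1-2e^{-n}$.

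Finite precision changes this probability by a negligible amount. Real numbers are used only to round fresh Gaussian samples, to flip coins with computable biases, and to round points of the form $V\omega/\sqrt d$ with $\omega\in\{\pm1\}^T$. For the Gaussian tuple, each of these $2^T$ points has law $\gamma$. The probability that one of them has a coordinate within $2^{-2T}$ of $2^{-d}\mathbb Z$ is $O(d\,2^{d-T})$. Hence polynomially many digits reproduce the exact computation, except with negligible probability. The final check \eqref{eq:test} involves only rational numbers and is made exactly.

The test is therefore efficient, and it accepts $(x_1,\dots,x_n,w)$ with probability at least $1-2e^{-n}-\negl$. When it accepts, we have $f_w(z_i^-)\le m+1/d$ and $f_w(z_i^+)\ge m-1/d$, so
\[
|f_w(x_i)-m|\le\Lip(f_w)\max_\pm\|z_i^\pm-x_i\|+1/d .
\]
Write $\|\cdot\|_n$ for the root mean square over the sample. We obtain $\|f_w-m\|_n\le200\rho\,\Lip(f_w)+1/d$. On the other hand, the hypothesis in \eqref{eq:law} gives
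\[
\|f_w-m\|_n\ge\|y-m\|_n-\|y-f_w\|_n\ge\hat\sigma-\sqrt{\hat\sigma^2-\epsilon}\ge\epsilon/2 .
\]
Since $1/d\le\epsilon/4$, the claim follows.
\end{proof}

\section{Neural network teachers}

It remains to build data that look Gaussian and yet have a small smooth teacher. We hide many copies of the label in the signs of disjoint blocks of coordinates. Each copy is fragile, but their average is smooth. Fix a block length $t\le d^{1/4}$, assume that $d$ is large, and let $M=\lfloor d/(2t)\rfloor\ge d/(4t)$.

\begin{definition}
A \emph{hidden block code} is a pseudorandom distribution $D_\kappa$ of pairs $(s,y)\in\{\pm1\}^d\times\{\pm1\}$ with the following structure. The key determines disjoint $t$-sets $S_1,\dots,S_M\subseteq[d]$ and a decoder $\Dec:\{\pm1\}^t\to\{-1,0,1\}$, which is the average of two $\pm1$-valued Boolean circuits. For each key, the variables $\zeta_j=y\,\Dec(s_{S_j})$ are independent, and each equals $1$ with probability at least $9/10$.
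\end{definition}

Circuits use NOT gates and binary AND and OR gates. We write $|\Dec|$ for their total size.

\begin{lemma}\label{lem:codes}
\begin{enumerate}
\item[(a)] If sparse parity with noise is hard with sparsity $t$, there is a hidden block code with block length $t$ and $|\Dec|=O(t)$.
\item[(b)] If one-way functions exist, then for every rational $\alpha\in(0,1/4)$ there is a hidden block code with $t=2\lfloor d^\alpha\rfloor$ and $|\Dec|\le t^C$, where $C$ does not depend on $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The key is a uniformly random sequence of disjoint $t$-sets $S_1,\dots,S_M$, and $\Dec$ is the product of its inputs. Draw a uniform $y$, and independent signs $\zeta_j$ that equal $1$ with probability $9/10$. Then draw $s$ uniformly subject to $\prod_{l\in S_j}s_l=y\zeta_j$ for every $j$.

To prove pseudorandomness, let $D^{(j)}$ be the distribution in which only the first $j$ constraints are imposed. Thus $D^{(0)}$ is uniform and $D^{(M)}=D_\kappa$. Suppose we are given samples $(s',y)$ with $s'\in\{\pm1\}^N$, $N=\lceil d/2\rceil$, which are either uniform or noisy parities. Pick $j\in[M]$ uniformly, pick $S_1,\dots,S_{j-1}$, and pick a uniformly random injection of $[N]$ into the remaining coordinates. For each sample, place $s'$ by this injection, fill $S_1,\dots,S_{j-1}$ as above using $y$, and fill the other coordinates uniformly. Uniform samples produce $D^{(j-1)}$. Noisy parities produce $D^{(j)}$, because the hidden set is mapped to a uniformly random $t$-subset of the remaining coordinates. A test for $D_\kappa$ with advantage $\delta$ thus gives a test for sparse parity with advantage $\delta/M$.

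(b) Let $F_\kappa$ be a pseudorandom function on $t/2$ bits, and let the $S_j$ be consecutive blocks. Draw a uniform $y$. Fill each block with $(z,yF_\kappa(z))$ for a fresh uniform $z\in\{\pm1\}^{t/2}$, and fill the other coordinates uniformly. The decoder is
\[
\Dec(z,v)=\mathbf 1\{v=F_\kappa(z)\}-\mathbf 1\{v=-F_\kappa(z)\},
\]
so every $\zeta_j$ equals $1$. If $F_\kappa$ is replaced by a random function, the samples can be coupled to agree with uniform ones unless some $z$ repeats. A repetition has negligible probability.
\end{proof}

Given a hidden block code, define for $u\in\R^t$ and $x\in\R^d$
\[
\phi(u)=\Dec(\sign\,u)\cdot\min_{l\le t}|u_l|,
\qquad
h^*(x)=\frac{10t}M\sum_{j=1}^M\phi\big(\sqrt d\,x_{S_j}\big).
\]
The teacher $f^*$ is $h^*$ clipped to $[-1,1]$. A \emph{raw example} is a pair $(x,y)$ with $x=(s_l|g_l|)_{l\le d}$, where $(s,y)\sim D_\kappa$ and $g\sim\gamma$ are independent.

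\begin{lemma}\label{lem:teacher}
For every key, $f^*$ is a ReLU network (with skip connections) that has $O(M(t+|\Dec|))$ nonzero weights, and $\Lip(f^*)\le\Lip(h^*)\le20t^{3/2}$. A raw example satisfies $yh^*(x)\ge2$ except with probability $e^{-\Omega(d^{1/4})}$.
\end{lemma}

\begin{proof}
Maxima, minima and absolute values each take $O(1)$ ReLU units. So with $O(t)$ weights we can compute $\mu=\min_l|u_l|$ and the numbers $\max(-\mu,\min(u_l,\mu))=\mu\,\sign(u_l)$. Feed these numbers into the two circuits, reading AND as minimum, OR as maximum and NOT as negation. Every wire then carries $\mu$ times its Boolean value, and the average of the two outputs is $\phi(u)$.

The function $\phi$ vanishes on the coordinate hyperplanes and is $1$-Lipschitz on each closed orthant. Cutting a segment at these hyperplanes shows that it is $1$-Lipschitz on $\R^t$. As the blocks are disjoint, Cauchy--Schwarz gives $\Lip(h^*)\le10t\sqrt{d/M}\le20t^{3/2}$.

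For a raw example, $yh^*(x)=\frac{10t}M\sum_j\zeta_j\mu_j$. Here $\mu_j$ is the smallest absolute value among $t$ standard Gaussians, and all the variables $\zeta_j,\mu_j$ are independent. From $\Prob(\mu_j>r)\ge1-tr$ we get $\E\mu_j\ge1/(2t)$. Since $\E\zeta_j\ge0.8$, it follows that $\E[yh^*(x)]\ge4$. Each $\zeta_j\mu_j$ is subgaussian with an absolute constant. Hence $\Prob(yh^*(x)<2)\le e^{-\Omega(M/t^2)}$, and $M/t^2\ge d^{1/4}/4$.
\end{proof}

We can now state the main result. A \emph{labeling rule} is any efficient algorithm $R:\R^d\to\{\pm1\}$, possibly randomized. The theorem gives every such Gaussian task a noiseless twin.

\begin{theorem}\label{thm:main}
Make one of the following two assumptions.
\begin{enumerate}
\item[(a)] Sparse parity with noise is hard with sparsity $t\le d^{1/4}$. Put $L^*=20t^{3/2}$ and $p^*=O(d)$.
\item[(b)] One-way functions exist. Fix any $\eta>0$, and put $L^*=d^\eta$ and $p^*=d^{1+\eta}$.
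\end{enumerate}
For every labeling rule $R$ and all large $d$, there are a distribution $P$ on $\R^d\times\{\pm1\}$ and a ReLU network $f^*$, both determined by a random key, such that:
\begin{enumerate}
\item For every key, $f^*$ has at most $p^*$ nonzero weights, $\Lip(f^*)\le L^*$, and $y=f^*(x)$ almost surely under $P$.
\item Polynomially many samples from $P$ are indistinguishable from independent samples of $(x,R(x))$ with $x\sim\gamma$.
\item Let $(f_w)$ be any efficient class of size $b$, and let $w$ be the output of any efficient algorithm on $n$ samples from $P$. Then \eqref{eq:law} holds for all $\epsilon\ge4/d$, with probability at least $1-2e^{-n}-\negl$ over the key, the samples and the algorithm's coins.
\end{enumerate}
In case (b), the third item remains true if the algorithm may also query $f^*$ at rational points of its choice.
\end{theorem}

Theorem~\ref{thm:inf} is case (a) with slowly growing $t$, where $R$ is the sign of the first coordinate. The model class is allowed to contain all possible teachers.

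\begin{proof}
Take the code from Lemma~\ref{lem:codes}, with $\alpha$ small enough in case (b). To sample from $P$, draw raw examples until one satisfies $R(x)=y$, for at most $d$ rounds. Output this example if it exists and satisfies $yh^*(x)\ge2$. Otherwise output $(x^\dagger,1)$, where $x^\dagger$ is a fixed point with coordinates $\pm1/\sqrt d$ whose blocks all decode to $1$. In either case $yh^*(x)\ge2$. The first item now follows from Lemma~\ref{lem:teacher}.

By the same lemma, dropping the check $yh^*(x)\ge2$ changes the law of polynomially many samples by $\negl$. What is left is an efficient procedure that processes samples of $D_\kappa$, and it does not need the key unless all $d$ rounds fail. Run it on uniform pairs $(s,y)$. Then $x$ has law $\gamma$ and is independent of $y$. Each round succeeds with probability exactly $1/2$, whatever $x$ and $R(x)$ are. So the retained pair has the law of $(x,R(x))$, and all rounds fail with probability $2^{-d}$. By pseudorandomness, failure also has negligible probability for $D_\kappa$, and the two outputs are indistinguishable. This proves the second item.

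Applying the learner to both samples preserves indistinguishability, so Theorem~\ref{thm:transfer} gives the third item.

Finally, consider queries in case (b). The sampling procedure knows $F_\kappa(z)$ for every $z$ that occurs in its raw examples. Let it answer queries to $f^*$ from this table, taking $\Dec(z,v)=0$ when $z$ is absent. An answer is wrong only if the query has a block with signs $(z,\pm F_\kappa(z))$ for an absent $z$. For a random function this has probability at most $\mathrm{poly}(d)2^{-t/2}$. The event can be detected with oracle access to $F_\kappa$, so its probability is also negligible for the pseudorandom function. Up to negligible error, $(x_1,\dots,x_n,w)$ is again computed efficiently from samples of $D_\kappa$ alone, and Theorem~\ref{thm:transfer} applies.
\end{proof}

\begin{remark}
In case (a), a learner that violates \eqref{eq:law} with constant probability, for $n\to\infty$, yields a test for sparse parity with advantage $\Omega(1/d)$. The running time of the test is a polynomial whose degree does not depend on $t$. So if this problem needs time $d^{\Omega(t)}$ for constant $t$, then for every fixed $a$ a teacher with \emph{constant} Lipschitz constant enforces the law on all learners and models that run in time $d^a$.
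\end{remark}

The lower bound is attained by a one-bit version of the bump construction in \cite[Remark 1.1]{BS}.

\begin{proposition}\label{prop:upper}
Let $180\log n\le k\le d$. There is an efficient learner, using an efficient class of size $b=n(k+1)$, whose output is $10\sqrt{d/k}$-Lipschitz and interpolates $n$ samples from $P$ with probability at least $1-1/n-\negl$.
\end{proposition}

\begin{proof}
Store $y_i$ and the signs of the first $k$ coordinates of $x_i$. Let $\psi$ equal $0$ below $0.3$, equal $1$ above $0.5$, and be linear in between. With empty maxima equal to zero, put
\[
h_i(x)=\frac{\sqrt d}k\sum_{l\le k}\sign(x_{i,l})\,x_l,
\qquad
f(x)=\max_{i:\,y_i=1}\psi(h_i(x))-\max_{i:\,y_i=-1}\psi(h_i(x)).
\]
Each $h_i$ is $\sqrt{d/k}$-Lipschitz, which gives the bound on $\Lip(f)$. For Gaussian inputs, $h_i(x_i)$ has mean $\sqrt{2/\pi}>0.79$, and $h_i(x_j)\sim\mathcal N(0,1/k)$ for $j\ne i$. By Gaussian concentration, $h_i(x_i)\ge0.6$ and $h_i(x_j)\le0.2$ for all $i\ne j$, except with probability $n^2e^{-k/60}\le1/n$. These inequalities can be tested efficiently with slack $0.1$. So for samples from $P$ they hold with $0.5$ and $0.3$, with the stated probability. Then $f(x_i)=y_i$ for all $i$.
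\end{proof}

Thus, for balanced labels and $Cn\log n\le b\le nd$, the least Lipschitz constant that efficient learners achieve with $b$ bits is $\Theta(\sqrt{nd/b})$.

\section{Generalization perspective}\label{sec:gen}

So far the extra parameters only help on the training set. We now give a task on which they are necessary and sufficient for smooth prediction on new data, however many samples an efficient learner uses.

Take $P$ from Theorem~\ref{thm:main}, with $R$ the sign of the first coordinate. Draw $n$ prototypes $(c_i,y_i)$ from $P$, where $n\to\infty$, and put $\tau=1/(80t^{3/2})$. The population $Q$ is the uniform mixture of $n$ clusters. A sample from cluster $i$ has label $y_i$ and the same first coordinate as $c_i$. Its other coordinates are those of $\sqrt{1-\tau^2}\,c_i+\tau g$, where $g\sim\gamma$ is conditioned on $\|g\|\le2$.

\begin{corollary}\label{cor:gen}
Make either assumption of Theorem~\ref{thm:main}, and fix $\epsilon>0$. Each of the following holds with probability $1-o(1)$.
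\begin{enumerate}
\item Almost surely under $Q$, the label equals both $f^*(x)$ and the sign of the first coordinate of $x$.
\item If an efficient learner receives polynomially many samples from $Q$ and returns $f$ in an efficient class of size $b$, then
\[
\E_Q(f(x)-y)^2\le1-\epsilon\quad\Rightarrow\quad\Lip(f)\ge\frac{\epsilon}{1600}\sqrt{\frac{nd}{b+n}} .
\]
\item For $180\log n\le k\le d$, an efficient learner with $O(n\log n)$ samples returns a $10\sqrt{d/k}$-Lipschitz model of size $n(k+1)$ with test error $o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By indistinguishability from Gaussian data, the following hold with probability $1-o(1)$: the prototypes have norms at most $2$ and mutual distances at least $1$, their labels are the signs of their first coordinates, and $\hat\sigma^2=1-o(1)$. A point of cluster $i$ is then within $2\tau^2+2\tau\le4\tau$ of $c_i$. Since $y_ih^*(c_i)\ge2$ and $4\tau\,\Lip(h^*)\le1$, the first item follows. For the other two we may drop the conditioning on $\|g\|\le2$, which has a negligible effect.

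After the learner stops, draw one fresh point $x_i$ from each cluster. The tuple $(x_1,\dots,x_n,w)$ is computed efficiently from the labeled prototypes. If the prototypes were Gaussian, the $x_i$ would be i.i.d.\ with law $\gamma$. So Theorem~\ref{thm:transfer} applies to these fresh points. By Hoeffding's inequality, the average error of $f$ on them is within $o(1)$ of its test error with probability $1-o(1)$. Now \eqref{eq:law}, with $\epsilon/2$ in place of $\epsilon$, gives the second item.

For the third, $\lceil2n\log n\rceil$ samples meet every cluster with probability at least $1-1/n$. Two samples belong to the same cluster exactly when they are within distance $1/2$. Keep the first sample of each cluster, and build the model of Proposition~\ref{prop:upper} from these. Let $x$ be a fresh point of cluster $i$. If the prototypes are Gaussian, then $h_i(x)$ has mean at least $(1-\tau^2)\sqrt{2/\pi}>0.79$, and $h_j(x)\sim\mathcal N(0,1/k)$ for $j\ne i$. As before, $h_i(x)\ge0.6$ and all other $h_j(x)\le0.2$, except with probability $ne^{-k/60}$. This event can be tested efficiently with slack, so for prototypes from $P$ we have $f(x)=y$ with probability $1-o(1)$. Markov's inequality finishes the proof.
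\end{proof}

On this task a model with $O(nd)$ bits is easy to train, is $O(1)$-Lipschitz, and generalizes. No efficiently trained $O(1)$-Lipschitz model with $o(nd)$ bits does noticeably better than a constant prediction. The same is true at the teacher's own Lipschitz constant $L^*=o(\sqrt d)$ for models with $o(nd/(L^*)^2)$ bits, although the teacher's size does not depend on $n$.

\appendix

\section{Necessity of one-way functions}\label{sec:owf}

Here we show by a standard inversion argument that assumption (b) of Theorem~\ref{thm:main} cannot be weakened. A \emph{samplable noiseless task} consists of an efficient class $(f_\kappa)$ of size $b^*$, whose members are $L^*$-Lipschitz, and two polynomial-time maps. The first turns random bits $u$ into a key $\kappa(u)$. The second turns a key $\kappa$ and random bits $v$ into an example $\mathrm{Ex}(\kappa,v)=(x,y)$, with $x$ rational and $y=f_\kappa(x)$.

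The tasks of Theorem~\ref{thm:main} take this form, up to negligible error, once their inputs are rounded to the grid $2^{-d}\mathbb Z^d$. The margin $yh^*(x)\ge2$ keeps the labels exact, and the lower bound persists, since the test \eqref{eq:test} is already stated for rounded inputs.

\begin{theorem}
Suppose that one-way functions do not exist. Then for every samplable noiseless task and every polynomial $n$, there is an efficient learner which, for infinitely many $d$ and with probability at least $1/2$, returns an $L^*$-Lipschitz model of size $b^*$ that interpolates all $n$ samples.
\end{theorem}

\begin{proof}
Consider the polynomial-time map
\[
(u,v_1,\dots,v_n)\mapsto\big(\mathrm{Ex}(\kappa(u),v_i)\big)_{i\le n}.
\]
If every efficient algorithm failed to invert it with probability at least $1/2$ for all large $d$, it would be a weak one-way function. Yao's amplification theorem would then give a one-way function \cite[Sections 2.2 and 2.3]{Gol}. So some efficient algorithm finds a preimage $(u',v_1',\dots,v_n')$ of the training set with probability at least $1/2$, for infinitely many $d$. The learner returns $f_{\kappa(u')}$. Each training example equals $\mathrm{Ex}(\kappa(u'),v_i')$, so this model labels it correctly.
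\end{proof}

For balanced labels and $n\ge b^*$, the law \eqref{eq:law} demands a Lipschitz constant of order at least $\sqrt d$. Without one-way functions it therefore fails on every such samplable noiseless task with $L^*=o(\sqrt d)$.

\end{document}
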